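# Sharing a Switchback Design: Exact Confounding Limits and Optimal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $K$ teams run switchback experiments on one market for $B$ periods, all with the same given design. The design fixes the law of each team's assignment but leaves the dependence between teams free. We ask which dependence minimizes mutual confounding, and answer the question for every finite design over long horizons. First, when carryover ends with the period, the on/off constraint costs nothing: for any prior on effect curves, the optimum equals that of real-valued doses with the same covariance. Second, for constant instantaneous effects we give the optimum explicitly at every load $K/B$. Confounding can be made exactly zero below the load $1/\theta_1$, where $\theta_1$ is the design's largest covariance eigenvalue, and cannot above it. Third, the fewest switches needed by $K$ balanced orthogonal schedules is $(c_*+o(1))K^2$, where $0.417\le c_*\le 7\zeta(3)/(2\pi^2)<0.427$. Regular factorial and saturated Hadamard designs need at least $K(K+1)/2$ switches, so they are not optimal. The main construction adapts a quantum teleportation protocol.

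## 1. Introduction

Consider a ride-hailing platform that has used past experiments to select a switchback design, as proposed by Xiong, Chin, and Taylor (2024), hereafter XCT. The design is tuned to the market's demand cycle and carryover, so every product team wants to use it. Each team's intervention then enters the outcomes that all the others measure.

XCT quantify this confounding when teams randomize independently, and recommend staggering or randomizing the switching times. The platform has another option, because it draws all the assignments. It can make them dependent across teams while leaving each team's own randomization unchanged. How much confounding can this remove, and how many teams can share the design before some confounding is unavoidable?

If the design flips independent coins on intervals with equal numbers of events, a Hadamard matrix gives the classical answer. The question is harder for the designs that arise in practice. Their intervals have unequal traffic or random lengths, and their assignments may be dependent over time.

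### 1.1. Summary of Contributions

Theorem 4.1 shows that the best coupling is asymptotically as good as the best array of real-valued doses with the same covariance. This holds for any prior on carryover within a period.

Theorem 4.2 solves the problem for constant instantaneous effects. It gives the minimum confounding at every load, and the sharp threshold below which all schedules can be orthogonal in every realization. Among XCT's three design families, the change-of-measure design has the highest threshold for a given number of intervals.

Theorem 4.3 concerns the number of switches, which drives carryover bias. It identifies the asymptotic minimum for orthogonal schedules, and places it between 14% and 17% below the factorial benchmark. Section 3 gives an explicit design with 59 experiments that already beats the benchmark.

All three results follow from Theorem 4.4, which rearranges an array of vectors so that its entries lie in a prescribed finite set. That construction needs an enormous horizon, so the general results describe limits and are not practical algorithms.

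### 1.2. Related Work

Bojinov et al. (2023), Hu and Wager (2022), Guo and Liang (2026), and Hu (2026) optimize a single switchback experiment. Hu (2026) controls worst-case error through the peak of the design's spectrum. Our $\theta_1$ is the analogous quantity, and we show that it also determines how many teams can share a design. XCT give the closest analysis of simultaneous switchbacks, and we use their outcome model and estimator.

Run orders with few level changes have long been studied (Coster and Cheng 1988; Cheng et al. 1998). For $K$ balanced orthogonal factors, the count $K(K+1)/2$ arises in three ways:

- It is a lower bound for regular fractions, attained by Walsh functions (Cheng et al. 1998; see Remark B.1).
- It is the cost of every run order of a saturated Hadamard design (Quinlan and Lin 2015).
- It is the guarantee from adding schedules one at a time by the theorem of Hobby and Rice (1965).

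It also equals the number of equations that the switching times must satisfy. We know of no earlier design below it.

Several of our tools are borrowed. The real-valued optimization is a water-filling refinement of the Welch (1974) bound, of the kind used by Viswanath and Anantharam (1999). Lemma A.1 is a matrix version of Vaidman's (2003) repeated teleportation protocol. It uses the gate teleportation identity of Nielsen and Chuang (1997) and the shift-and-multiply bases of Werner (2001). That protocol produces entries of unequal size, and the further steps here turn its output into exact on/off schedules. Section 3 is in the spirit of Craigen's (1995) weaving construction.

## 2. Problem Setup

The horizon consists of $B$ periods, such as days, each identified with $[0,1)$. Within a period, events have a positive density $f$. For functions on one period and on the whole horizon, write
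$$\langle x,y\rangle=\int_0^1xyf,\qquad \langle X,Y\rangle_B=\frac1B\sum_{b=1}^B\langle X_b,Y_b\rangle .$$
Team $k$ has assignment $W_k(t)\in\{0,1\}$, coded as $X_k=2W_k-1$. Its restriction to period $b$ is $X_{kb}$. The *load* is $K/B$.

### 2.1. Post-Experiment Estimation

Team $j$ observes event outcomes $Y^{(i)}$ at times $t_i$. It estimates its global average treatment effect by the Horvitz–Thompson estimator
$$\hat\delta_j=\frac2n\sum_{i=1}^nX_j(t_i)Y^{(i)} .$$
Let $Y(W_1,\dots,W_K)$ be the market outcome as a function of time. Averaged over event times and measurement errors, the other teams shift $\hat\delta_j$ by
$$\mathcal E_j=2\big\langle X_j,\;Y(W_1,\dots,W_K)-Y(0,\dots,W_j,\dots,0)\big\rangle_B .$$
This is the conditional mean of XCT's $\mathcal E_{\rm simul}$ given the assignments. Our criterion is
$$\mathrm{Conf}=\frac1K\sum_{j=1}^K\mathbb E[\mathcal E_j^2].$$

### 2.2. Designs and Couplings

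A *schedule* is a function $[0,1)\to\{\pm1\}$ with finitely many switches. A design is specified by a *library* of schedules $x_1,\dots,x_N$. Repetitions are allowed, so any finite distribution with rational probabilities can be represented.

Let $2N$ divide $B$. A team running alone uses each of the $2N$ signed schedules $\pm x_i$ in $B/(2N)$ periods, in uniformly random order. We call this the *solo law*. Like XCT's balanced design, it treats every time of day in exactly half of the periods.

**Definition 2.1 (Coupling).** A coupling is a joint law of $X_1,\dots,X_K$ under which each $X_k$ has the solo law, and which is invariant under negating any one $X_k$. It is *orthogonal* if $\langle X_j,X_k\rangle_B=0$ almost surely for all $j\ne k$.

Independent randomization is one coupling. Changing the coupling does not alter any error term that involves only a team's own assignment.

## 3. A Case Study with 59 Simultaneous Experiments

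Divide a period into six intervals with event shares $(3,3,2,2,3,3)/16$. Consider five mutually orthogonal patterns.

| Pattern | Values | Squared norm |
|---|---|---|
| $a$ | $(1,1,0,0,1,1)$ | $3/4$ |
| $b$ | $(1,1,0,0,-1,-1)$ | $3/4$ |
| $c$ | $(1,-1,0,0,-1,1)$ | $3/4$ |
| $m$ | $(0,0,1,1,0,0)$ | $1/4$ |
| $q$ | $(1,-1,-1,1,1,-1)$ | $1$ |

Index twelve periods by $(g,r)\in\{1,2,3\}\times\{0,1,2,3\}$. Let $h$ be a Hadamard matrix of order 4, indexed from 0, whose row 0 is all ones. Let $H$ be a Hadamard matrix of order 12. Index its columns by periods and its rows by $i=(e,w)\in\{a,b,c\}\times\{0,1,2,3\}$, with row $(a,0)$ all ones.

Twelve assignments play $H_{i,(g,r)}\,q$ in period $(g,r)$. Another 48, indexed by $i=(e,w)$ and $v\in\{0,1,2,3\}$, play
$$h_{v0}H_{i,(g,r)}\,m+h_{vg}h_{wr}\,e .$$
All values are $\pm1$. Summed over periods, two of these 48 have inner product
$$3\cdot\mathbf 1\{i=i'\}\sum_{g=0}^3h_{vg}h_{v'g}=12\cdot\mathbf 1\{i=i',\,v=v'\}.$$
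Hence all 60 assignments are orthogonal. One is constant, so the other 59 each treat half of the events.

We now count switches. Up to sign, each period contains eight copies of each of
$$a+m,\quad a-m,\quad b+m,\quad b-m,\quad c+m,\quad c-m .$$
These switch $0,2,1,1,4,2$ times. It also contains twelve copies of $q$, which switches three times. This gives 116 switches within each period.

The 60 assignments form an orthogonal basis, with equal norms, for the direct sum of twelve five-dimensional spaces. Therefore $\sum_jX_j(t)X_j(t')=0$ whenever $t$ and $t'$ lie in different periods. So exactly 30 assignments switch at each period boundary. The total is
$$12\cdot116+11\cdot30=1722<1770=\tfrac12\cdot59\cdot60 .$$
Equivalently, this is a two-level orthogonal array with 59 factors and 192 runs. It has fewer level changes than any regular orthogonal design with 59 factors, in any run order.

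## 4. Analysis of Shared Designs

### 4.1. Assumptions

**Assumption 4.1 (Exogenous events).** Event times are independent draws from $f/B$, extended periodically, and are independent of the assignments. Measurement errors have conditional mean zero.

**Assumption 4.2 (Additive linear responses).** The market outcome is $Y=Y^{\rm ctrl}+\sum_kD_kW_k$, where each $D_k$ is a bounded linear operator and $D_k\mathbf 1$ is periodic. The $D_k$ are independent of the assignments. Each has the law of a prior draw $D$ with $\mathbb E\|D\|^2<\infty$.

The linear form covers XCT's carryover kernels under their additivity condition. The prior plays the role of their empirical distribution of cumulative effect curves.

**Condition 1 (Reset between periods).** The response $D$ acts separately on each period, by the same operator.

Under the solo law, $X_j$ is orthogonal to every periodic function. Hence $\mathcal E_j=\sum_{k\ne j}\langle X_j,D_kX_k\rangle_B$. Sign invariance removes the cross terms in its square, so every coupling satisfies
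$$\mathrm{Conf}=\frac1K\sum_{j\ne k}\mathbb E\,\langle X_j,DX_k\rangle_B^2.\tag{4.1}$$

### 4.2. Period-Level Statistics

*Covariance.* Write $x\otimes x$ for the operator $v\mapsto\langle x,v\rangle x$. On the span $\mathcal V$ of the library, let
$$\Sigma=\frac1N\sum_{i=1}^Nx_i\otimes x_i .$$
Its eigenvalues $\theta_1\ge\dots\ge\theta_r>0$ sum to one.

*Switches.* Let $\bar s$ be the average number of switches of a library schedule. The library is *rational* if its switching times divide the period into intervals with rational event shares. Shares computed from event counts are rational.

*Dose arrays.* A dose array is a $K\times B$ array $M$ with entries in $\mathcal V$ such that
$$\sum_{j,b}M_{jb}\otimes M_{jb}=K\Sigma .$$
Its entries need not be schedules and may be zero. Under Condition 1, define
$$G_M(D)_{jk}=\sum_b\langle M_{jb},DM_{kb}\rangle,\qquad \mathcal R(M)=\frac1K\,\mathbb E\big\|G_M(D)-\beta(D)I\big\|_F^2,$$
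where $\beta(D)=N^{-1}\sum_i\langle x_i,Dx_i\rangle$. These definitions depend on the library only through $\Sigma$.

### 4.3. Main Results

Assumptions 4.1 and 4.2 hold throughout. Proofs are in the appendices.

**Theorem 4.1 (Equivalence with Doses).** *Suppose Condition 1 holds, and fix any library and prior.*

*(a) Every coupling satisfies $\mathrm{Conf}\ge\min_M\mathcal R(M)$, where the minimum is over dose arrays of the same size.*

*(b) For every $K_0\times B_0$ dose array $M$ and every $\varepsilon>0$, there is a coupling with*
$$(1-\varepsilon)\frac{K_0}{B_0}\le\frac KB\le\frac{K_0}{B_0},\qquad \mathrm{Conf}\le\mathcal R(M)+\varepsilon .$$

Thus two designs with the same covariance can be shared equally well, however different their schedules are.

For instantaneous effects the dose problem can be solved. Define
$$\rho(\alpha)=\min\Big\{\alpha\sum_{i=1}^r\frac{\theta_i^2}{\kappa_i}-1:\ 0<\kappa_i\le1,\ \sum_i\kappa_i\le\alpha\Big\}.\tag{4.2}$$
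If $\alpha\ge r$, the minimizer is $\kappa_i=1$. Otherwise it is $\kappa_i=\min(1,\alpha\theta_i/w)$, with $w>0$ chosen so that $\sum_i\kappa_i=\alpha$. By Cauchy–Schwarz, $\rho(\alpha)=0$ exactly when $\alpha\le1/\theta_1$.

**Theorem 4.2 (Minimum Confounding).** *Let $D=\delta I$, normalized so that $\mathbb E\delta^2=1$.*

*(a) Every coupling satisfies $\mathrm{Conf}\ge\rho(K/B)$. In particular, no orthogonal coupling has $K/B>1/\theta_1$.*

*(b) For all $\alpha,\varepsilon>0$, some coupling has $|K/B-\alpha|\le\varepsilon$ and $\mathrm{Conf}\le\rho(\alpha)+\varepsilon$.*

*(c) If the library is rational and $\alpha<1/\theta_1$, some orthogonal coupling has $K/B\ge\alpha$.*

In part (c), every $\mathcal E_j$ is zero in every realization. Each team keeps its solo law, and the conditional mean of its estimator is the same as if it ran alone.

**Remark 4.1 (Rationality is needed).** Take $N=2$ with $\gamma=\langle x_1,x_2\rangle$ irrational. The summed inner product of two assignments is $u+\gamma v$ for integers $u,v$, so it vanishes only if $u=v=0$. Their sign vectors in $\{\pm1\}^B$ have inner product $u+v$, and are then orthogonal. This forces $K\le B$, although $1/\theta_1=2/(1+|\gamma|)>1$.

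Orthogonal couplings also limit confounding when carryover crosses period boundaries.

**Proposition 4.1 (Residual Carryover).** *With or without Condition 1, every orthogonal coupling satisfies*
$$\mathrm{Conf}\le\mathbb E\min_{c\in\mathbb R}\|DX_1-cX_1\|_B^2 .$$

Suppose the response equals $\delta X_1$ except during transients, where it differs by at most $\Delta$. The bound is then at most $\Delta^2$ times the expected share of events in one team's transients. It does not grow with $K$.

We next optimize over libraries. Let $S(K)$ be the smallest total number of switches of $K$ pairwise orthogonal, mean-zero schedules. A change of time makes $f$ uniform. For a fixed sequence of sign vectors, the constraints are linear in the interval lengths with integer coefficients, so the lengths may be taken rational. Hence $S(K)$ is also the minimum number of level changes over all two-level orthogonal arrays of strength two with $K$ factors, with any run size and run order.

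**Theorem 4.3 (Minimum Switching).** *Let $c_*=\inf\theta_1(\bar s+\frac12)$, taken over all libraries with $f\equiv1$. Then $S(K)\ge c_*K^2-K/2$ for every $K$, and*
$$\lim_{K\to\infty}\frac{S(K)}{K^2}=c_*,\qquad 0.417\le c_*\le\frac{7\zeta(3)}{2\pi^2}=0.4262\ldots$$

The upper bound comes from square waves with uniformly random frequency and phase.

### 4.4. The Rearrangement Theorem

Real matrices act on arrays of vectors by ordinary matrix multiplication, and $M\otimes I_n$ denotes the Kronecker product. We say that $X$ is *derived* from $M$ if
$$X=c\,U(M\otimes I_n)V,\qquad c>0,\quad UU^\top=I,\quad V\text{ orthogonal}.$$
The *retention* is the number of rows of $U$ divided by its number of columns. Derivations compose, and their retentions multiply. A derivation multiplies the ratio of rows to columns by its retention. It also satisfies
$$G_X(D)=c^2\,U\big(G_M(D)\otimes I_n\big)U^\top\quad\text{for every }D.\tag{4.3}$$

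**Theorem 4.4 (Rearrangement).** *Let $z$ be a list of $pq$ vectors, consisting of zeros and the same positive number of copies of each of $x_1,\dots,x_N$. Let $M$ be a $p\times q$ array whose entries form the list $Tz$, where $T$ is a rational orthogonal matrix. For every $\varepsilon>0$, some array derived from $M$ with retention at least $1-\varepsilon$ has all its entries in $\{\pm x_1,\dots,\pm x_N\}$. Moreover, each of its rows uses the $x_i$ equally often, up to sign.*

## 5. Comparison of Designs

Suppose a design flips independent coins on $m$ fixed intervals with event shares $\mu^{(1)},\dots,\mu^{(m)}$. These shares are the eigenvalues of $\Sigma$, so the threshold load is $1/\max_i\mu^{(i)}$. The change-of-measure design equalizes the shares and has threshold $m$. The fixed duration design loses a factor equal to the ratio of peak to mean interval traffic.

For a random partition, as in the Poisson design,
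$$\theta_1\ge\langle\mathbf 1,\Sigma\mathbf 1\rangle=\mathbb E\sum_i(\mu^{(i)})^2\ge1/\mathbb Em .$$
Equality requires equal shares almost surely. Once teams are coupled, random durations therefore cannot improve on the change-of-measure threshold.

Under independent randomization, two distinct periods of one assignment have cross covariance $-\Sigma/(B-1)$. For instantaneous effects, (4.1) then gives $\mathrm{Conf}=(K-1)\operatorname{tr}\Sigma^2/(B-1)$.

The table compares the limit of this quantity with $\rho$. It uses 24 intervals per day, in a market where eight hours have twice the traffic of the others.

| Load | Fixed duration, independent | Fixed duration, optimal | Change-of-measure, independent | Change-of-measure, optimal |
|---|---|---|---|---|
| 12 | 0.563 | 0 | 0.500 | 0 |
| 20 | 0.938 | 0.042 | 0.833 | 0 |
| 32 | 1.500 | 0.500 | 1.333 | 0.333 |

## 6. Discussion and Conclusion

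The covariance of a switchback design determines how well it can be shared. For constant instantaneous effects, the platform can remove all confounding below the load $1/\theta_1$ without changing any team's design.

The results have limits. They assume additive interventions. They also need some structure in the effects: zero confounding for every periodic effect profile would require orthogonality at almost every time of day, and hence $K\le B$. Coupling changes the conditional law of one assignment given the others, so randomization tests must be adapted. Finally, Theorem 4.3 minimizes switches, which are only one contributor to mean-squared error.

We have not determined $c_*$ exactly, nor how short the horizon in Theorem 4.2(c) can be.

## Appendix A. Proof of the Rearrangement Theorem

We use the following theorem of Seberry Wallis (1976): for every positive integer $w$, a Hadamard matrix of order $2^tw$ exists for all sufficiently large $t$. Products of Hadamard orders are Hadamard orders.

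A *signed basis* of order $d$ is a family of $d\times d$ signed permutation matrices $P_1=I,P_2,\dots,P_{d^2}$ such that
$$\operatorname{tr}(P_s^\top P_t)=d\,\mathbf 1\{s=t\},$$
and every matrix position is nonzero in exactly $d$ members. One exists for every Hadamard order: multiply the cyclic shifts by the diagonal matrices formed from the rows of a normalized Hadamard matrix. Kronecker products of signed bases are signed bases.

The first lemma recovers the list $z$, up to scalar coefficients. The second equalizes the nonzero coefficients. A second application of the first lemma then removes the zeros.

**Lemma A.1 (Decoding).** *Let $q$ be a Hadamard order and $\{P_t\}$ a signed basis of order $d=pq$. Let the entries of a $p\times q$ array $M$ form the list $Tz$, where $z$ is any list of $d$ vectors and $T$ is rational orthogonal. For every $\varepsilon>0$, one can derive an array with retention at least $1-\varepsilon$ such that:*

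1. *Its rows come in groups of $d$. The part of column $b$ in group $a$ is $c_{ab}P_{t(a,b)}z$, where the $c_{ab}$ are rational and not all zero.*
2. *In each group, $t(a,b)$ takes every value equally often.*
3. *If $T$ is a signed permutation, every $c_{ab}$ is $\pm1$.*

*Proof.* Call an array *coded* if its rows come in groups of $d$ and its $(a,b)$ part is $c_{ab}T_{ab}z$. Here each $c_{ab}$ is rational, each $T_{ab}$ is rational orthogonal, and each group has a nonzero coefficient. Call a group *decoded* if its matrices $T_{ab}$ run through the signed basis equally often.

*Step 1: a first coded array.* Let $\{Q_t\}$ be a signed basis of order $q$. Index the rows of $M\otimes I_q$ by $(i,j)$ and its columns by $(l,j')$. Multiply on the right by the matrix with entry $(Q_t)_{j'l}$ in row $(l,j')$ and column $t$. That matrix is $\sqrt q$ times an orthogonal matrix.

The result has entry $\sum_lM_{il}(Q_t)_{jl}$ in row $(i,j)$ and column $t$. Each column is thus a signed permutation of $Tz$. The array is coded, with one group and all coefficients equal to one.

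*Step 2: the teleportation identity.* For an orthogonal $d\times d$ matrix $R$, define square matrices of orders $d^2$ and $d^3$ by
$$V[R]_{(j,l),\,t}=(P_tR)_{lj},\qquad (U_0)_{(s,l),\,(i,j,l')}=(P_s)_{ji}\,\mathbf 1\{l=l'\}.$$
Let $J=H_d\otimes I_d$, with $H_d$ Hadamard. (We apply the lemma only when $d$ is a Hadamard order, and assume this.) Each of $V[R]$, $U_0$ and $J$ is $\sqrt d$ times an orthogonal matrix.

For a list $y$ of $d$ vectors,
$$\big(U_0(y\otimes V[R])\big)_{(s,l),\,t}=\sum_{i,j}(P_tR)_{lj}(P_s)_{ji}\,y_i=(P_tRP_sy)_l.\tag{A.1}$$
Also,
$$(JV[R])_{(j,l),\,t}=\sum_{j'}(H_d)_{jj'}(P_tR)_{lj'},$$
which is $\pm1$ whenever $R$ is a signed permutation.

*Step 3: one round.* Take a coded array with $A$ groups. Tensor it with $I_n$, where $n=d^{2A}$. Regard $\mathbb R^n$ as a tensor product with one factor $\mathbb R^{d^2}$ for each group. Then perform these operations:

- Multiply block column $b$ on the right by $\bigotimes_{a'}V[T_{a'b}^\top]$.
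- If group $a$ is decoded, multiply its block row on the left by $J$ on every factor.
- Otherwise, apply $U_0$ to the list index together with factor $a$, and apply $J$ to every other factor.

Every multiplier is $d^{A/2}$ times an orthogonal matrix. The round is therefore a derivation with retention one.

A decoded group becomes $n$ decoded groups. An undecoded group $a$ becomes $n$ groups, indexed by $s$ and $(r_{a'})_{a'\ne a}$. By (A.1), its part in column $(b,(t_{a'})_{a'})$ is
$$\Big(c_{ab}\prod_{a'\ne a}\big(JV[T_{a'b}^\top]\big)_{r_{a'},\,t_{a'}}\Big)\;P_{t_a}T_{ab}^\top P_sT_{ab}\,z.\tag{A.2}$$
The new coefficients and matrices are rational. Each new group has a nonzero coefficient, because $JV[R]$ has no zero row. So the new array is coded.

When $s=1$, the matrix in (A.2) is $P_{t_a}$. Since $t_a$ is a free column index, these groups are decoded. Thus one round multiplies the undecoded fraction by at most $1-d^{-2}$.

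If all $T_{ab}$ are signed permutations and all $c_{ab}=\pm1$, Step 2 shows that this remains true after the round. Repeat until the undecoded fraction is below $\min(\varepsilon,1)$, and delete the undecoded groups. ∎

**Lemma A.2 (Equalizing).** *Let $(c_{ab})$ be a nonzero rational matrix. There are orthogonal matrices $U_a,V_b$ of a common order such that all nonzero entries of all the matrices $c_{ab}U_aV_b$ have the same absolute value.*

*Proof.* By Seberry Wallis's theorem, choose $C$ so that $w_{ab}=C/|c_{ab}|$ is a Hadamard order whenever $c_{ab}\neq0$.

Fix one such cell $(a_0,b_0)$. Let $\hat H$ be a Hadamard matrix of order $w=w_{a_0b_0}$, divided by $\sqrt w$. With $e=\mathbf 1\{a=a_0\}$ and $e'=\mathbf 1\{b=b_0\}$, put
$$U'_a=\hat H^{e}\otimes\hat H^{1-e}\otimes I_w,\qquad V'_b=(\hat H^\top)^{e'}\otimes I_w\otimes\hat H^{1-e'} .$$
At $(a_0,b_0)$, the product $U'_aV'_b$ is the identity. At every other cell it has exactly two Hadamard factors, so its nonzero entries are $\pm1/w$.

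Let $U_a$ and $V_b$ be the Kronecker products of these matrices over all nonzero cells. For $c_{ab}\ne0$, the nonzero entries of $U_aV_b$ have absolute value $w_{ab}/\prod w_{a'b'}$. Multiplying by $|c_{ab}|$ gives a constant. ∎

**Proof of Theorem 4.4.** The array $M\otimes I_n$ satisfies the same hypothesis as $M$. We may therefore assume that $p$ and $q$ are Hadamard orders.

Apply Lemma A.1 with $\varepsilon/2$. Tensor the result with an identity, and multiply block row $a$ by $U_a$ and block column $b$ by $V_b$ from Lemma A.2. Block $(a,b)$ becomes $(P_{t(a,b)}z)\otimes c_{ab}U_aV_b$.

After scaling, we have a $p'\times q'$ array $M'$ with entries in $\{0,\pm x_1,\dots,\pm x_N\}$. Each block consists of zeros and signed, permuted copies of $z$, so the $x_i$ occur equally often. Let $e>0$ be their total number of occurrences.

It remains to remove the zeros. Put $n=2^te$ and $g=2^tp'q'$, with $t$ so large that $nq'$, $ne$ and $g$ are Hadamard orders. The array $M'\otimes I_n$ has $n^2p'q'=(ne)g$ entries, of which $ne$ are signed library members. Its entries therefore form a signed permutation of $y\otimes\mathbf e_1$. Here $y$ has length $ne$ and lists the $x_i$ equally often, and $\mathbf e_1$ is the first coordinate vector of $\mathbb R^g$.

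Apply Lemma A.1 again with $\varepsilon/2$, using the Kronecker product of signed bases of orders $ne$ and $g$. By property 3, every part has the form $\pm(P'y)\otimes(P''\mathbf e_1)$.

Multiply each group on the left by $I\otimes H_g$. Since $H_gP''\mathbf e_1$ is a sign vector, the entry in row $(i,i')$ of a group becomes $\pm(P'y)_i$. By property 2, $P'$ runs through its signed basis equally often along that row. Every position is nonzero in equally many members of that basis, so the row uses each entry of $y$ equally often. ∎

## Appendix B. Proof of Main Results

**Lemma B.1.** *Suppose two lists $y,z$ of $d$ vectors in $\mathbb R^m$ satisfy $\sum_iy_iy_i^\top=\sum_iz_iz_i^\top$. Then $y=Tz$ for an orthogonal $T$, which can be taken rational if both lists are rational. Moreover, rational orthogonal matrices are dense in the orthogonal group.*

*Proof.* This is the usual reflection argument. View the lists as $d\times m$ matrices whose columns have the same inner products. Suppose the first $i-1$ columns agree and the $i$th columns differ. Reflection along their difference matches them and fixes the earlier columns. This reflection is rational when the lists are.

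The same argument writes any orthogonal matrix as a product of reflections. Their normal vectors can be approximated by rational vectors, which gives density. ∎

We identify $\mathcal V$ with a subspace of $\mathbb R^m$ by recording values on the intervals between the library's switching times.

**Lemma B.2.** *Let $X$ be a $K\times B$ array as in the conclusion of Theorem 4.4, and let $h\ge2$ be a Hadamard order. There is a coupling of $(h-1)K$ teams over $hB$ periods that, under Condition 1, has*
$$\mathrm{Conf}=\frac1K\sum_{j\ne k}\mathbb E\,\langle X_j,DX_k\rangle_B^2 .$$
*It is orthogonal if the rows of $X$ are orthogonal.*

*Proof.* Let $H'$ be a normalized Hadamard matrix of order $h$ with its constant row deleted. Every row of $H'\otimes X$ uses each signed schedule equally often. Permute the columns uniformly at random, and give the rows independent random signs. This produces a coupling.

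Up to the row signs, its matrix of normalized products is $I_{h-1}\otimes(\langle X_j,DX_k\rangle_B)_{jk}$. Now apply (4.1). ∎

### B.1. Proof of Theorem 4.1

(a) For any realization $X$ of a coupling, $X/\sqrt B$ is a dose array. The diagonal entries of its matrix $G(D)$ all equal $\beta(D)$. Hence (4.1) gives $\mathrm{Conf}=\mathbb E\,\mathcal R(X/\sqrt B)$.

(b) Replacing $M$ by $M\otimes I_N$ changes neither its load nor $\mathcal R(M)$. So assume that $N$ divides $K_0$. Let $z$ consist of $K_0/N$ copies of each $x_i$, padded with zeros to length $K_0B_0$.

By Lemma B.1, the entries of $M$ form $Tz$ with $T$ orthogonal. Replacing $T$ by a nearby rational orthogonal matrix gives another dose array and changes $\mathcal R$ arbitrarily little. So assume that $T$ is rational.

Theorem 4.4 gives a $K\times B$ array $X$ with $X/\sqrt B=cU(M\otimes I_n)V$ and retention at least $1-\eta$. Take traces in (4.3) with $D=I$. Since $\operatorname{tr}G_M(I)=K_0$ and at most $\eta nK_0$ directions are discarded,
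$$nK_0\ge K\ge c^2nK_0\big(1-\eta\|G_M(I)\|_{\rm op}\big).$$
Thus $c^2\le1+O(\eta)$.

Subtracting a scalar matrix does not change off-diagonal entries. Therefore (4.3) also gives
$$\frac1K\sum_{j\ne k}\mathbb E\langle X_j,DX_k\rangle_B^2\le\frac{c^4}K\,\mathbb E\Big\|U\big((G_M(D)-\beta(D)I)\otimes I_n\big)U^\top\Big\|_F^2\le\frac{c^4}{1-\eta}\,\mathcal R(M).$$
Take $\eta$ small and apply Lemma B.2 with $h$ large. ∎

### B.2. Proof of Theorem 4.2 and Proposition 4.1

Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $\Sigma$.

(a) Let $M$ be a dose array, and put $\alpha=K/B$ and $G=G_M(I)$. For $w\ge0$, let $\chi(x)=(x-w)_+^2$. Since $\operatorname{tr}G=K$,
$$\|G-I\|_F^2+K(1-w)^2=\|G-wI\|_F^2\ge\operatorname{tr}\chi(G).$$
The operator $\sum_jM_j\otimes M_j$ on the direct sum $\mathcal V^B$ has the same nonzero eigenvalues as $G$. Its diagonal entry for $u_i$ in period $b$ is $\sum_j\langle u_i,M_{jb}\rangle^2$. The average of these entries over $b$ is $\alpha\theta_i$.

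The function $\chi$ is convex and vanishes at zero. Applying Jensen's inequality first to the diagonal and then across periods gives $\operatorname{tr}\chi(G)\ge B\sum_i\chi(\alpha\theta_i)$. Therefore
$$\mathcal R(M)\ge\frac1\alpha\sum_i(\alpha\theta_i-w)_+^2-(1-w)^2.\tag{B.1}$$
Choose $w$ and $\kappa_i$ as after (4.2), with $w=0$ if $\alpha\ge r$. In both cases $w^2\sum_i\kappa_i=w^2\alpha$, and
$$(\alpha\theta_i)^2/\kappa_i=(\alpha\theta_i-w)_+^2+2w\alpha\theta_i-w^2\kappa_i .$$
Summing over $i$ shows that the right side of (B.1) equals $\alpha\sum_i\theta_i^2/\kappa_i-1$. This is at least $\rho(\alpha)$. Apply Theorem 4.1(a).

(b) Let $\kappa$ attain (4.2). For large $B$, put $K=\lceil\alpha B\rceil$ and $k_i=\lfloor\kappa_iB\rfloor$. Assign $k_i$ rows to $u_i$. Give each of them the single nonzero entry $\sqrt{K\theta_i/k_i}\,u_i$, placed in distinct columns. Leave any remaining rows zero.

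This is a dose array with diagonal $G$, and
$$\mathcal R(M)=K\sum_i\theta_i^2/k_i-1\longrightarrow\rho(\alpha).$$
Apply Theorem 4.1(b).

(c) Choose a positive rational $\alpha'$ with $\alpha<\alpha'<1/\theta_1$. The space $\mathcal V$, its inner product, and $\Sigma$ are all rational. The operator $\alpha'\Sigma$ lies in the interior of $\{A:0\preceq A\preceq I\}$, which is the convex hull of the orthogonal projections on $\mathcal V$.

Projections onto rational subspaces are dense among these. Hence $\alpha'\Sigma$ is a convex combination of finitely many rational projections. The weights solve a rational linear system, so they may be taken rational. Allowing repetitions,
$$\alpha'\Sigma=\frac1\ell\sum_{b=1}^\ell\Pi_b .$$

Choose an orthogonal rational basis for the range of each $\Pi_b$. For each basis vector $u$, Lagrange's theorem writes $\|u\|^{-2}$ as a sum of four rational squares. The corresponding quaternion multiplication matrix $Q_u$ is rational and satisfies $Q_uQ_u^\top=\|u\|^{-2}I_4$.

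Form an array $M$ with $\ell$ block columns and one block row for each pair $(b,u)$. Place the $4\times4$ block $Q_u\,u$ in block column $b$, and zeros elsewhere in that block row. The rows of $M$ are orthonormal. It has $4\ell$ columns and $p=4\sum_b\operatorname{rank}\Pi_b=4\ell\alpha'$ rows. Its entries have second moment $4\sum_b\Pi_b=p\Sigma$.

Thus $M$ is a rational dose array with $G_M(I)=I$ and load $\alpha'$. After tensoring with $I_N$, Lemma B.1 puts it in the form required by Theorem 4.4, with no approximation. By (4.3), the derived array has exactly orthogonal rows. Take the retention close to one and apply Lemma B.2 with $h$ large. ∎

**Proof of Proposition 4.1.** For $j\ne k$ and any $c$, orthogonality gives $\langle X_j,DX_k\rangle_B=\langle X_j,DX_k-cX_k\rangle_B$. Apply Bessel's inequality to the sum over $j$ in (4.1), and use that all $X_k$ have the same law. ∎

### B.3. Proof of Theorem 4.3

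Write $\lambda=\bar s+\frac12$.

*The limit.* Regard $K$ orthogonal schedules with $S(K)$ switches as a library. It has $\theta_1=1/K$ and $\bar s=S(K)/K$. Hence $c_*K^2\le S(K)+K/2$.

Conversely, take a library with rational switching times. Such libraries suffice for the infimum, because $\theta_1$ is continuous in the switching times. For $\alpha<1/\theta_1$, the proof of Theorem 4.2(c) gives a $K_0\times B_0$ array $X$ with orthogonal rows and $K_0/B_0\ge\alpha$.

This array has $K_0B_0\bar s$ switches within periods. Negate its columns successively, where needed, so that at most $K_0/2$ rows switch at each of the $B_0-1$ boundaries.

Now form $H'\otimes X$ as in Lemma B.2, with the $h$ copies placed consecutively in time. Its $K=(h-1)K_0$ rows are orthogonal and have mean zero. Two Hadamard columns agree in $h/2$ positions, so each of the $h-1$ new boundaries costs at most $K_0h/2$ switches. The total is at most $h(h-1)K_0B_0\lambda$, and therefore
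$$\frac{S(K)}{K^2}\le\frac h{h-1}\cdot\frac\lambda\alpha .$$
Consecutive Hadamard orders of the form $2^i12^j$ have ratios tending to one, because $\log12/\log2$ is irrational. Since $S$ is nondecreasing, $\limsup S(K)/K^2\le\lambda/\alpha$. Let $\alpha\uparrow1/\theta_1$ and take the infimum over libraries.

*The upper bound on $c_*$.* Let $x(t)=\operatorname{sgn}\sin\big(2\pi(\nu t+\omega)\big)$, with $\nu$ uniform on $[0,L]$ and $\omega$ independently uniform on $[0,1]$. Its expected number of switches is $L$.

The square wave has Fourier coefficients of modulus $2/(\pi|k|)$ at odd $k$, and zero at even $k$. For real $v$ supported on $[0,1]$, averaging over $\omega$ and applying Plancherel's theorem gives
$$\mathbb E\langle x,v\rangle^2=\sum_{k\ge1\text{ odd}}\frac4{\pi^2k^2}\cdot\frac1{kL}\int_{-kL}^{kL}|\hat v|^2\le\frac{7\zeta(3)}{2\pi^2L}\,\|v\|^2 .$$
Take a library of $N$ independent draws. Its covariance converges in probability in Hilbert–Schmidt norm, and $\bar s\to L$. Hence
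$$c_*\le\frac{7\zeta(3)}{2\pi^2}\Big(1+\frac1{2L}\Big).$$
Let $L\to\infty$.

*The lower bound on $c_*$.* Extend the schedules of any library by zero. Put
$$A(u)=\frac1N\sum_i\int x_i(t)x_i(t+u)\,dt,\qquad F(\nu)=\frac1N\sum_i|\hat x_i(\nu)|^2 .$$
Then $\int F=1$. Testing $\Sigma$ on $\cos2\pi\nu t$ and $\sin2\pi\nu t$ shows that $0\le F\le\theta_1$.

A shift by $u$ loses at most $|u|$ of overlap. Each switch creates disagreement on a set of length at most $|u|$. Hence $A(u)\ge1-2\lambda|u|$.

Let $\phi(u)=\frac\pi2\cos\pi u$ on $[-\frac12,\frac12]$. This is a probability density with Fourier transform
$$\psi(\nu)=\frac{\cos\pi\nu}{1-4\nu^2}.$$
Put $\tau=0.03$, $a=2\int|u|\phi=1-2/\pi$, and $b=\int(\psi-\tau)_+$. For every $L>0$,
$$1-\frac{a\lambda}L\le\int\phi(u)A(u/L)\,du=\int\psi(\nu/L)F(\nu)\,d\nu\le\tau+\theta_1Lb .$$
Optimizing over $L$ gives $\theta_1\lambda\ge(1-\tau)^2/(4ab)$.

To bound $b$, we first check that $\psi\le\tau$ for $\nu\ge3/2$.

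- On $[3/2,5/2]$, $\psi\le0$.
- On $[5/2,3]$, the claim is that the convex function $0.03(4\nu^2-1)-\sin\pi(\nu-5/2)$ is nonnegative. At $2.92$ its value exceeds $0.02$ and its slope lies in $(-0.1,0)$. Its tangent there is positive on the whole interval.
- For $\nu\ge3$, $|\psi|\le1/35<\tau$.

The product formula for the cosine shows that $\psi$ is nonnegative and decreasing on $[0,3/2]$. Also $\psi(1.43)>\tau$. With $\mathrm{Si}$ denoting the sine integral,
$$b\le\int_{-3/2}^{3/2}\psi-2.86\,\tau=\frac{\mathrm{Si}(\pi)+\mathrm{Si}(2\pi)}2-0.0858<1.55,$$
using $\mathrm{Si}(\pi)<1.8520$ and $\mathrm{Si}(2\pi)<1.4182$. Since $a<0.3634$,
$$\theta_1\lambda\ge\frac{0.9409}{4\cdot0.3634\cdot1.55}>0.417 .\qquad∎$$

**Remark B.1 (The regular benchmark).** We include the classical argument for completeness. The runs of a regular design form a coset of a binary linear code, say of dimension $d$. Balance and orthogonality mean that its $K$ coordinate functionals are nonzero and distinct.

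Choose a basis $g_1,\dots,g_d$ greedily by least weight. Let the weights be $w_1\le\dots\le w_d$, and put $w_0=0$. Any run order moves between cosets of $\operatorname{span}(g_1,\dots,g_{i-1})$ at least $2^{d-i+1}-1$ times, and each such move costs at least $w_i$. Its total cost is therefore at least
$$\sum_i(w_i-w_{i-1})(2^{d-i+1}-1)=\sum_iw_i2^{d-i}=\sum_{k=1}^K\sum_ig_i(k)\,2^{d-i}.$$
This is a sum of $K$ distinct positive integers, so it is at least $K(K+1)/2$.
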